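\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SR}{\mathit{SecureR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Proof-of-Stake Reserve Threshold from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penna and Schneider model a proof-of-stake protocol that pays its validators out of fees and a token reserve. The $N\ge2$ validators are identical and myopic, their costs are quadratic, and demand for blockspace is linear. The main theorem for this model gives the exact reserve needed for equilibrium security to meet a target. We give a shorter proof, for the full parameter range, including the existence, uniqueness and closed form of the equilibrium on which the theorem rests. At an arbitrary action profile, we add up what the validators would gain by switching, each alone, to one common action. Three lines of algebra bound this total from below by a sum of squares. That one bound gives both existence and uniqueness, and the threshold is then a linear inequality in the reserve. The proof uses no derivatives, best-response analysis or fixed-point theorem. It also excludes asymmetric, mixed and coarse correlated alternatives to the symmetric equilibrium.
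\end{abstract}

\noindent\textbf{Keywords:} Blockchain, Proof-of-Stake, Reserve, Equilibrium Uniqueness

\section{Introduction}

A young proof-of-stake protocol may collect too little in fees to attract the participation that keeps it secure. It can cover the shortfall from a stock of its own tokens. How large that stock must be depends on the token price, on demand, and on how validators react to the rewards on offer.

Penna and Schneider \cite{PS} determine the required stock exactly. Their reserve threshold \cite[Theorem~10]{PS} is the central result of their paper, and their failure times, hand-off times and stress tests are all expressed through it. Most of the work behind it lies in solving the validators' game \cite[Theorem~3]{PS}. The solution is by calculus, and the game has two features that calculus must treat separately. Actions are capped, and with a positive reserve the payoffs are discontinuous at the profile where nobody participates.

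This leads to the question addressed here:
\begin{quote}
\emph{Can the equilibrium and the reserve threshold be obtained directly from the payoffs, without analyzing any validator's optimization problem?}
\end{quote}
They can. We exhibit an action $\alpha$ such that, at every profile other than $(\alpha,\dots,\alpha)$, the gains from switching unilaterally to $\alpha$ have a positive sum. No such profile is an equilibrium, because someone gains by switching. And if only one validator is away from $\alpha$, the whole sum is that validator's gain from returning, so $(\alpha,\dots,\alpha)$ is an equilibrium.

\paragraph*{Our Contribution}
We work in the stage game of \cite{PS}, with identical myopic validators, quadratic costs and linear demand, and we add no assumptions.
\begin{enumerate}[label=(\roman*)]
\item We bound the summed gain from below by a sum of squares (Lemma~\ref{lem:switch}). The proof expands two quadratics and applies $1/z\ge2-z$ for $z>0$.
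\item We deduce the closed-form equilibrium (Theorem~\ref{thm:eq}) and the exact reserve threshold (Theorem~\ref{thm:threshold}).
\item The same bound gives uniqueness among all pure, mixed and coarse correlated equilibria (Corollary~\ref{cor:cce}). In \cite{PS}, uniqueness is shown among symmetric pure profiles.
\end{enumerate}
The complete argument consists of the start of Section~\ref{sec:unique}, through Lemma~\ref{lem:switch}, and the two short deductions in Appendix~\ref{app}. It invokes no outside result. The Markov and lognormal extensions in \cite{PS} are separate results and are not treated here.

\paragraph*{Related Literature}
Three lines of work are relevant. The first is \cite{PS} itself, to which the model, the equilibrium formula and the threshold are due. It contains the only earlier proof of the threshold that we know.

The second concerns aggregative games. A validator's payoff is a Cournot profit plus a share of a Tullock prize. The classical uniqueness proofs for such games solve each player's optimality condition in terms of the aggregate and then use monotonicity \cite{SY,SO,CH}. Arnosti and Weinberg \cite{AW} analyze proportional mining rewards through first-order conditions as well.

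The third supplies our method. Summing unilateral gains goes back to Nikaid\^o and Isoda \cite{NI}. The sum behaves well when total payoff is concave and each payoff is convex in the opponents' actions. This is the social concavity of Even-Dar, Mansour and Nadav \cite{EMN}, whose examples include linear Cournot competition and proportional allocation. Hart and Mas-Colell \cite{HM} connect it to uniqueness of coarse correlated equilibrium. Closest in method are Sandomirskiy and Wincelberg \cite{SW}, who characterize the finite games in which that equilibrium is unique and pure, and who apply their criterion to contests. In their terms, Lemma~\ref{lem:switch} shows that the validator game is strategically equivalent to an \emph{enforcement game}. They also observe that the distinguished profile of such a game is a strict Nash equilibrium \cite[Section~3]{SW}, which is our existence step.

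\paragraph*{Contribution Relative to the Literature}
The principle that a summed inequality certifies a unique equilibrium is thus known. We contribute an explicit certificate for the validator game, one short enough to replace the entire equilibrium analysis.

The proof in \cite[Appendices~B.1 and~B.3]{PS} establishes strict concavity by second derivatives, once for active and once for inactive opponents. It excludes the zero profile by a small deviation, derives a first-order condition, and discards a spurious root. It then examines best responses in the interior and at the cap. Finally, it recovers the threshold by isolating a radical, splitting on a sign, and squaring. We keep the function $F$ of that proof and its monotonicity, but one computation, valid at every profile, takes the place of the optimization steps. The zero profile needs no argument of its own, the cap costs one sentence, and the radical is never manipulated.

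Appealing to the general theory would leave more to do. Rosen's existence theorem \cite{Rosen} rests on a fixed-point theorem and assumes continuous payoffs, which fails here. The aggregative approach starts from the optimality conditions that we avoid. In our proof the equilibrium is not an input to the uniqueness argument: its existence and its value come out of the same inequality.

\section{Model}

We recall the part of the model of \cite{PS} that the threshold involves. We write $q$, $\xi$ and $\beta$ for the quantities called $\mathit{Price}$, $\mathit{FeeMax}$ and $\mathit{Sec}$ there.

\subsection{State and Validator Rewards}

A \emph{state} $x=(R,q,\xi)$ lists the reserve $R\ge0$ in tokens, the token price $q>0$, and the demand level $\xi>0$. Each of $N\ge2$ validators supplies an amount
\[
a_i\in\left[0,\frac{\xi}{N\beta}\right]
\]
of secure blockspace, where $\beta>0$. A \emph{profile} is a vector $a=(a_1,\dots,a_N)$ of such actions, and its \emph{security level} is $s=\sum_i a_i\le\xi/\beta$.

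Users pay $\xi-\beta s$ per unit in an external currency, that is, $(\xi-\beta s)/q$ tokens. The protocol withholds a fraction $\theta\in[0,1)$ of these fees and releases a fraction $\rho\in(0,1)$ of the reserve. Validators divide the proceeds in proportion to their actions and bear a quadratic cost with coefficient $\kappa>0$. Their payoffs are
\begin{equation}\label{eq:u}
u_i(a)=(1-\theta)\cdot a_i(\xi-\beta s)+\rho qR\cdot\frac{a_i}{s}-\kappa\cdot\frac{a_i^2}{2}.
\end{equation}
We read $a_i/s$ as $0$ when $s=0$, so that $u_i(0,\dots,0)=0$ as in \cite{PS}. At every profile, the shares $a_i/s$ add up to at most $1$.

\subsection{Stage-Game Equilibrium}

Validators move simultaneously and care only about the current payoff. We write $(b,a_{-i})$ for the profile $a$ with its $i$th entry changed to $b$.

\begin{definition}[Nash equilibrium]
A profile $a$ is a \emph{pure Nash equilibrium} if $u_i(a)\ge u_i(b,a_{-i})$ for all validators $i$ and all actions $b$. It is \emph{symmetric} if its entries are equal.
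\end{definition}

\section{Static Equilibrium Analysis}

We first prove the inequality that determines the equilibrium, and then turn to the threshold. The state $x$ is arbitrary throughout.

\subsection{Existence and Uniqueness}\label{sec:unique}

As in \cite{PS}, let
\[
A_N:=\frac{\kappa}{N}+\frac{N+1}{N}(1-\theta)\beta,\qquad
B_N:=\frac{N-1}{N}\rho,\qquad
F(y):=(1-\theta)\xi-A_Ny+\frac{B_NqR}{y}.
\]
Both constants are positive, so $F$ is strictly decreasing for $y>0$. By the quadratic formula, it vanishes at
\[
\widehat s:=\frac{(1-\theta)\xi+\sqrt{(1-\theta)^2\xi^2+4A_NB_NqR}}{2A_N}>0.
\]
Hence, for $y>0$,
\begin{equation}\label{eq:sign}
y\le\widehat s\iff F(y)\ge0.
\end{equation}
Put $s^*:=\min\{\widehat s,\xi/\beta\}$ and $\alpha:=s^*/N$. Then $\alpha$ is a positive feasible action. The following lemma bounds the total gain from switching to it.

\begin{lemma}[Switching inequality]\label{lem:switch}
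Every profile $a$ satisfies
\begin{equation}\label{eq:switch}
G(a):=\sum_{i=1}^N\bigl(u_i(\alpha,a_{-i})-u_i(a)\bigr)\ \ge\ \frac\kappa2\sum_{i=1}^N(a_i-\alpha)^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s^*-d$. If validator $i$ alone switches to $\alpha$, the security level becomes $s_i=s-a_i+\alpha>0$. The average of the $s_i$ is $m=s^*-\frac{N-1}{N}d$. We take the fee, reserve and cost terms of \eqref{eq:u} in turn, using $1/z\ge2-z$ at $z=s_i/s^*$ for the second:
\begin{align*}
\sum_i\alpha(\xi-\beta s_i)-s(\xi-\beta s)
&=\xi d-\beta(s^*m-s^2)
=\Bigl(\xi-\frac{N+1}{N}\beta s^*\Bigr)d+\beta d^2,\\
\sum_i\frac{\alpha}{s_i}-1
&\ge\Bigl(2-\frac{m}{s^*}\Bigr)-1
=\frac{N-1}{Ns^*}\,d,\\
\sum_i\frac{a_i^2-\alpha^2}{2}
&=-\frac{s^*}{N}\,d+\frac12\sum_i(a_i-\alpha)^2.
\end{align*}
Add these lines with weights $1-\theta$, $\rho qR$ and $\kappa$. The left side is at most $G(a)$, since the shares at $a$ total at most $1$. Therefore
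\begin{equation}\label{eq:sum}
G(a)\ \ge\ F(s^*)\,d+(1-\theta)\beta d^2+\frac\kappa2\sum_i(a_i-\alpha)^2.
\end{equation}
Finally, $F(s^*)\,d\ge0$: if $s^*=\widehat s$ the first factor is zero, and if $s^*=\xi/\beta$ both factors are nonnegative.
\end{proof}

Existence and uniqueness are two readings of \eqref{eq:switch}, written out in Appendix~\ref{app:eq}. The resulting statement contains \cite[Theorem~3]{PS}.

\begin{theorem}[Unique Nash equilibrium]\label{thm:eq}
At every state $x=(R,q,\xi)$, the symmetric profile $a^*=(\alpha,\dots,\alpha)$ is a pure Nash equilibrium, and there is no other. Its security level and token fee are
\[
s^*(x)=\min\left\{\frac{(1-\theta)\xi+\sqrt{(1-\theta)^2\xi^2+4A_NB_NqR}}{2A_N},\ \frac\xi\beta\right\},
\qquad
f^*(x)=\frac{\xi-\beta s^*(x)}{q}.
\]
\end{theorem}

\begin{remark}
The formula need not be known in advance. The derivation of \eqref{eq:sum} is valid for any trial value $s^*\in(0,\xi/\beta]$, with $\alpha=s^*/N$, and it produces $F$ as the coefficient of $d$. One then picks the trial value so that this linear term cannot be negative.
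\end{remark}

Because \eqref{eq:switch} holds at every profile, it can be averaged. A Borel probability distribution over profiles is a \emph{coarse correlated equilibrium} if $\E[u_i(a)]\ge\E[u_i(b,a_{-i})]$ for all validators $i$ and all fixed actions $b$. Mixed Nash equilibria and correlated equilibria are special cases. The next corollary is a by-product and is not needed for the threshold.

\begin{corollary}[Randomized play]\label{cor:cce}
At every state, the point mass at $a^*$ is the only coarse correlated equilibrium.
\end{corollary}

\begin{proof}
The point mass qualifies by Theorem~\ref{thm:eq}. Payoffs are bounded and Borel, and any coarse correlated equilibrium has $\E[G(a)]\le0$. By \eqref{eq:switch}, $a=a^*$ almost surely.
\end{proof}

\subsection{Security Threshold}

We now compare equilibrium security with a target $\underline s>0$.

\begin{definition}[Security-feasible state {\cite[Definition~9]{PS}}]
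Given $\underline s$, we call $(R,q,\xi)$ \emph{security feasible} when $s^*(R,q,\xi)\ge\underline s$, and \emph{fee-only feasible} when $s^*(0,q,\xi)\ge\underline s$.
\end{definition}

By \eqref{eq:sign}, a target within capacity is met exactly when $F(\underline s)\ge0$. This condition is linear in $R$, and solving it gives the main theorem (Appendix~\ref{app:threshold}).

\begin{theorem}[Exact reserve threshold {\cite[Theorem~10]{PS}}]\label{thm:threshold}
Let $\underline s>0$, write $[z]_+=\max\{z,0\}$, and set
\[
\SR(q,\xi;\underline s):=
\begin{cases}
\dfrac{\bigl[A_N\underline s^2-(1-\theta)\xi\underline s\bigr]_+}{B_Nq}, & \text{if }\underline s\le\xi/\beta,\\[1em]
\infty, & \text{if }\underline s>\xi/\beta.
\end{cases}
\]
A state $(R,q,\xi)$ is
\begin{enumerate}[label=(\roman*)]
\item security feasible if and only if $R\ge\SR(q,\xi;\underline s)$;
\item fee-only feasible if and only if $\SR(q,\xi;\underline s)=0$.
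\end{enumerate}
\end{theorem}

\begin{remark}
The threshold also has a meaning out of equilibrium. Suppose that $R\ge\SR(q,\xi;\underline s)$, and use $\underline s$ as the trial value in \eqref{eq:sum}. At a profile that misses the target we have $d>0$ and $F(\underline s)\ge0$, so the right side is positive. However the shortfall is distributed, some validator strictly gains by moving to the equal share $\underline s/N$ of the target.
\end{remark}

\section{Conclusion and Future Work}

In the stage game of Penna and Schneider, a single inequality yields the equilibrium and its uniqueness, and the sign of its linear coefficient at the target yields the reserve threshold. Since no other equilibrium exists, even with randomization or correlation, the threshold does not depend on validators selecting symmetric play.

The argument uses two features of the model. All validators switch to the same action, so the reserve term is controlled by a plain average. Payoffs also contain no continuation value. It would be useful to know whether a comparably short certificate exists for validators with different costs, or for the forward-looking validators of \cite[Section~5]{PS}.

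\appendix

\section{Postponed Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

\begin{proof}
At $a=(b,a^*_{-i})$, every summand of $G(a)$ except the $i$th is zero. So \eqref{eq:switch} gives $u_i(a^*)\ge u_i(b,a^*_{-i})$, and $a^*$ is an equilibrium. At any pure equilibrium $a$, every summand of $G(a)$ is at most zero, so \eqref{eq:switch} forces $a=a^*$. The two formulas restate the definitions of $s^*$ and of the token fee.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
By Theorem~\ref{thm:eq} and \eqref{eq:sign}, $s^*(x)\ge\underline s$ holds exactly when $\underline s\le\xi/\beta$ and $F(\underline s)\ge0$. The latter condition reads
\[
B_Nq\cdot R\ \ge\ A_N\underline s^2-(1-\theta)\xi\underline s.
\]
The left side is nonnegative, so the right side may be replaced by its positive part. Dividing by $B_Nq>0$ gives (i), and (ii) is the case $R=0$.
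\end{proof}

\end{document}
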